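\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\mom}{\widehat\mu_{\mathrm{MoM}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\let\epsilon=\varepsilon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Optimality of Median-of-Means with Signed Weights\\ for Moments of Every Order under Adversarial Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Juan and Mazuelas proved that the Median-of-Means (MoM) estimator is minimax optimal under adversarial contamination when the data have a finite moment of order $s\in(1,2]$. They also found a barrier: if a fraction $\alpha$ of the samples is contaminated, the bias of MoM can be of order $\alpha^{2/3}$ even for sub-exponential data. We remove this barrier by giving the samples of each block random signed weights, drawn from one explicit distribution. The resulting MoM estimator attains the optimal bias $\alpha^{1-1/s}$, together with the optimal sampling error, for every $s>1$ and every $\alpha<1/2$. It does not need to know $s$ or any moment, and its bias is of order $\alpha$ for all symmetric distributions with a mean. For estimators with a prescribed block size, we prove that negative weights are necessary as soon as $s>3$. We also determine the best bias that any weights can give for light tails, which is of order $\alpha\log(1/\alpha)$ for sub-Gaussian and $\alpha\log^{3/2}(1/\alpha)$ for sub-exponential distributions.
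\end{abstract}

\section{Introduction}

The Median-of-Means (MoM) estimator splits a sample into blocks, averages each block, and returns the median of the averages \cite{NY}. It has sub-Gaussian deviations whenever the variance is finite, and it is a basic component of many robust learning methods \cite{LM19}. It also resists outliers, because each outlier affects only one block.

Under adversarial contamination, an opponent who has seen the data overwrites a fraction $\alpha$ of them. Part of the resulting error, called the asymptotic bias, persists however large the sample is. Its optimal order improves with the number of finite moments: it is $\alpha^{1-1/s}$ for a moment of order $s$. The trimmed mean attains this order for every $s>1$ \cite{LM21,OOR}. Table~\ref{tab} compares the optimal orders with the bounds available for MoM and its variants.

\begin{table}[h]
\centering
\caption{Order of the asymptotic bias. The last column refers to a single estimator. For the entries marked $\dagger$, we prove a matching lower bound for all weights and all prescribed block sizes.}
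\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Class & Optimal & Earlier MoM-type bounds & This paper\\
\midrule
Moment $1<s\le2$ & $\alpha^{1-1/s}$ & $\alpha^{1-1/s}$ \cite{dJM} & $\alpha^{1-1/s}$\\
Moment $2<s\le3$ & $\alpha^{1-1/s}$ & $\alpha^{1-1/s}$ \cite{M18,MN} & $\alpha^{1-1/s}$\\
Moment $s>3$ & $\alpha^{1-1/s}$ & $\alpha^{2/3}$ \cite{M18,MN} & $\alpha^{1-1/s}$\\
Sub-exponential & $\alpha\log(1/\alpha)$ & $\alpha^{2/3}$ \cite{dJM} & $\alpha\log^{3/2}(1/\alpha)$ $\dagger$\\
Sub-Gaussian & $\alpha\log^{1/2}(1/\alpha)$ & $\alpha^{2/3}$ \cite{dJM} & $\alpha\log(1/\alpha)$ $\dagger$\\
Symmetric & $\alpha$ & $\alpha$, for regular quantiles \cite{dJM} & $\alpha$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is that of de Juan and Mazuelas \cite{dJM}. Their main result is that MoM is minimax optimal for $1<s\le2$ and $\alpha\le0.4$. They also show two limitations. With the number of blocks used in that result, the bias stays of order $\sqrt\alpha$ even for Gaussian data. With any number of blocks, it is at least of order $\alpha^{2/3}$ for a sub-exponential distribution. Minsker \cite{M18} and Minsker and Ndaoud \cite{MN} aggregate the block means by other rules and reach the optimal order for $2<s\le3$, in models where outliers are added to the sample. Their rates also stop at $\alpha^{2/3}$. The obstacle is skewness, which separates the median of an average of $m$ samples from its mean by a distance of order $1/m$.

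This paper shows that the obstacle disappears if the samples within a block receive suitable weights. The weights do not depend on the data, so the estimator is still a median of unbiased linear statistics of disjoint blocks. Our contributions are the following.
\begin{itemize}
\item We extend the optimality of MoM from $s\le2$ to every $s>1$, with one distribution of weights and for all $\alpha<1/2$. The block size is chosen from the data, and the only inputs are $\alpha$ and the confidence level.
\item We prove that, with nonnegative weights, no prescribed block size is optimal for any $s>3$.
\item We reduce the bias for light tails from $\alpha^{2/3}$ to $\alpha$ times a power of $\log(1/\alpha)$, and we prove that the power is sharp.
\item We show that the same estimator is optimal for symmetric distributions, with no condition on their quantiles.
\end{itemize}

Several ingredients have precedents. Reducing the error of MoM to the behavior of one block near its median is the approach of \cite{M19,dJM}. Orenstein \cite{Or} studied medians of averages with nonnegative Dirichlet weights. Klartag and Sodin \cite{KS} showed that suitable signed coefficients accelerate the central limit theorem. Our weights are built from a flat-top kernel, a standard device for removing bias in density estimation \cite{PR}. The block size is selected by Lepski's method \cite{Lep}, in the form of intersecting confidence intervals used in \cite{DLLO}. To our knowledge, the weight distribution, the bound on the resulting block means (Theorem~\ref{thm:block}), and the lower bounds over all weights are new.

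Section~\ref{sec:prelim} defines the model and the estimator. Sections~\ref{sec:heavy}, \ref{sec:light} and \ref{sec:sym} treat heavy-tailed, light-tailed and symmetric distributions. Complete proofs are in Appendices~\ref{app:up} and \ref{app:low}.

\textbf{Notations.} A distribution $\p$ on $\R$ always has a finite mean $\mu_\p$ and is not a point mass. We write $\nu_s=(\E_{X\sim\p}|X-\mu_\p|^s)^{1/s}$, $\sigma_\p=\nu_2$ and $\kappa_s=\nu_s/\sigma_\p$, and $\mathcal P_s$ is the class of distributions with $\nu_s<\infty$. Unless a dependence is shown, $c$ and $C$ are positive universal constants that may change from line to line, and $x\lesssim y$ means $x\le Cy$. The standard Gaussian distribution function is $\Phi$, the Euclidean norm is $\|\cdot\|$, and $\sinc u=(\sin u)/u$.

\section{Preliminaries}\label{sec:prelim}

We first specify the adversary and recall the optimal errors. We then define the weights and the choice of the block size.

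\subsection{Contamination model}

\begin{definition}
Let $X_1^*,\dots,X_n^*$ be i.i.d.\ with distribution $\p$. The samples $X_1,\dots,X_n$ are \emph{$\alpha$-contaminated} if $X_j\ne X_j^*$ for at most $\alpha n$ indices $j$.
\end{definition}

The adversary knows the clean samples, the blocks and the weights. An adversary that also reorders the data is covered if the samples are shuffled at random after the attack. In all upper bounds, the confidence level is $1-\delta$ and, for some $\eta\in(0,1/2]$,
\begin{equation}\label{eq:range}
0\le\alpha\le\tfrac12-\eta,\qquad 2e^{-\eta^2n}\le\delta<1 .
\end{equation}
This contains the range of \cite[Thms.~3.2 and 3.3]{dJM}, whose parameter $\gamma$ corresponds to $\eta=1/2-1/\gamma$.

\subsection{Minimax optimal errors}

As in \cite{dJM}, errors for finite-variance distributions are measured in units of $\sigma_\p$. For $s\ge2$ and $\beta\in(0,2]$, define
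\[
\mathcal P_{s,\kappa}=\{\p\in\mathcal P_s:\kappa_s\le\kappa\},\qquad
\mathcal L_{\beta,A}=\{\p\in\mathcal P_2:\kappa_s\le As^{1/\beta}\text{ for all }s\ge2\}.
\]
The class $\mathcal L_{\beta,A}$ is sub-exponential for $\beta=1$ and sub-Gaussian for $\beta=2$.

Fix $s$, $\eta$ and $\kappa\ge3\sqrt s$, and let $\delta$ be below a small constant. The minimax error in $\mathcal P_{s,\kappa}$ is of order
\begin{equation}\label{eq:minimax}
\sigma_\p\left(\sqrt{\frac{\log(2/\delta)}n}+\alpha^{1-1/s}\right);
\end{equation}
see \cite[Thm.~1.3.1]{OOR} and \cite[Lemma~5.4]{M18}. The first term is already needed for clean Gaussian data. The second is needed because a Gaussian with an added atom of mass $\alpha/4$ at $\alpha^{-1/s}$ belongs to the class, and the adversary can erase that atom with probability at least $3/4$. In the same way, the optimal bias in $\mathcal L_{\beta,A}$ with $A\ge3$ is of order $\alpha\log^{1/\beta}(1/\alpha)$. For $1<s<2$, the minimax error is of order $\nu_s(\log(2/\delta)/n+\alpha)^{1-1/s}$ \cite{DLLO,OOR}.

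\subsection{Median-of-Means with weights}

Given a block size $m$, take $k=\lfloor n/m\rfloor$ disjoint blocks $I_1,\dots,I_k\subseteq\{1,\dots,n\}$ of size $m$. Take real weights $w_{ij}$, independent of the clean samples, with $\sum_{j\in I_i}w_{ij}=1$. The block means and their median are
\[
T_i=\sum_{j\in I_i}w_{ij}X_j,\qquad \widehat\mu_m=T_{(\lceil k/2\rceil)},
\]
where $T_{(1)}\le\dots\le T_{(k)}$. \emph{Equal weights} $w_{ij}=1/m$ give the classical estimator.

\begin{definition}[Flat-top weights]\label{def:weights}
Let
\[
H(u)=\prod_{j\ge1}\sinc^2\Big(\frac{u}{4j^2}\Big),\qquad
K(u)=H(u)\frac{\sin 2u}{\pi u},\qquad
f(u)=\frac{H(u)}{2\|H\|_1}+\frac{\max\{-K'(u),0\}}{\|K'\|_1}.
\]
Draw $\xi_1,\dots,\xi_n$ independently from the density $f$, and set $w_{ij}=\xi_j/\sum_{l\in I_i}\xi_l$.
\end{definition}

The density $f$ is designed so that $a=\E\xi_1>0$ and
\begin{equation}\label{eq:flat}
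\E\sin(x\xi_1)=ax\qquad\text{for all }|x|\le1
\end{equation}
(Lemma~\ref{lem:xi}). Thus the mean is the only nonzero odd moment of $\xi_1$. As a result, every finite odd moment of $\xi_j(X_j^*-\mu_\p)$ vanishes, however skewed $\p$ is.

\begin{definition}[Choice of the block size]\label{def:select}
Put $\ell=\log(3/\delta)$ and $\rho=\alpha+\ell/n$. Let $M$ be the largest element of $\{1,2,4,\dots\}$ not exceeding $\max\{1,1/(256\rho)\}$. Let $\mathcal M$ consist of the $m\in\{1,2,4,\dots,M\}$ such that $m\in\{2,M\}$ or $\alpha^2nm\ge1$. For each block size $m$, define the interval
\[
J_m=\Big\{x\in\R:\ \min\big(\#\{i:T_i\le x\},\,\#\{i:T_i\ge x\}\big)\ge \frac k2-3\alpha n-\sqrt{k\ell}\Big\},
\]
which contains $\widehat\mu_m$. Call $m\in\mathcal M$ \emph{admissible} if the intervals $J_{m'}$ with $m'\in\mathcal M$ and $m'\ge m$ have a common point. Let $\widehat m$ be the admissible size with the shortest interval, taking the smallest in case of ties, and set $\mom=\widehat\mu_{\widehat m}$.
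\end{definition}

The size $M$ is always admissible, and $M>1/(512\rho)$.

\section{Optimality of the MoM estimator for moments of every order}\label{sec:heavy}

The error of MoM depends on two features of a clean block mean: how evenly it falls on the two sides of $\mu_\p$, and how much mass it has near $\mu_\p$.

\begin{definition}
Let $B_m=\sum_{j\in I_1}w_{1j}X_j^*-\mu_\p$. For $\epsilon\in[0,1/4]$, define
\begin{align*}
\Delta_m&=\max\{\P[B_m>0],\ \P[B_m<0],\ 1/2\}-1/2,\\
R_m(\epsilon)&=\min\{b\ge0:\ \P[B_m\le b]\ge1/2+\epsilon\text{ and }\P[B_m\ge-b]\ge1/2+\epsilon\}.
\end{align*}
\end{definition}

For equal weights, $\Delta_m$ is in general of order $m^{-1/2}$ even if all moments are finite. With flat-top weights, each further moment improves it.

\begin{theorem}\label{thm:block}
There are universal constants $C_0,C\ge1$ with the following property. Let $s\ge2$, $\p\in\mathcal P_s$, $m\ge1$, and
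\[
D_m=m\left(\frac{C_0\,s(\kappa_s^2+s)}m\right)^{s/2}.
\]
With flat-top weights, for all $\epsilon\in[0,1/4]$,
\[
\Delta_m\le D_m,\qquad R_m(\epsilon)\le C\frac{\sigma_\p}{\sqrt m}\min\{1,\epsilon+D_m\}.
\]
With equal weights, the same bounds hold for $2\le s\le3$.
\end{theorem}

\begin{proof}[Sketch of proof]
The details are in Appendix~\ref{pf:block}. We write the expected sign of $\sum_j\xi_j(X_j^*-\mu_\p)$ as an integral of the imaginary part of its characteristic function. By \eqref{eq:flat}, at frequency $t$ only deviations larger than $1/t$ contribute to that imaginary part. This controls the low frequencies. The first component of $f$ has a compactly supported Fourier transform, which removes the high frequencies outside an event of small probability. Repeating the computation after a small shift gives the bound on $R_m$.
\end{proof}

The theorem needs no density or non-lattice condition on $\p$, and its dependence on $s$ is explicit. The latter will be used for light tails.

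\subsection{Finite variance and higher moments}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\mom$ use flat-top weights and $n$ $\alpha$-contaminated samples, and assume \eqref{eq:range}. For every $s\ge2$ and every $\p\in\mathcal P_s$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\mom-\mu_\p|\le\frac C{\sqrt\eta}\left(\sigma_\p\sqrt{\frac{\log(2/\delta)}n}+\big(\sqrt s\,\nu_s+s\,\sigma_\p\big)\,\alpha^{1-1/s}\right),
\end{equation}
where $C$ is universal. With equal weights, the same bound holds for $2\le s\le3$.
\end{theorem}

\begin{proof}[Sketch of proof]
The details are in Appendix~\ref{pf:main}. The adversary controls a fraction of about $\alpha m$ of the blocks. The asymmetry $D_m$ is at most $\alpha m$ once
\begin{equation}\label{eq:ms}
m\ge m_s:=C_0\,s(\kappa_s^2+s)\,\alpha^{-2/s}.
\end{equation}
For $m_s\le m\le M$, the interval $J_m$ then contains $\mu_\p$ with high probability, and its length is at most of order $\sigma_\p(\sqrt{\ell/n}+\alpha\sqrt m)$. At $m=m_s$ this gives \eqref{eq:main}, and the selection rule loses only a constant factor. If $m_s>M$, the finite-variance bound for the size $M$ already implies \eqref{eq:main}.
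\end{proof}

The bound matches \eqref{eq:minimax}, so one MoM estimator is minimax optimal in all the classes $\mathcal P_{s,\kappa}$ at once. The case $s=2$ gives the rate of \cite[Thm.~3.2]{dJM}, without the restriction $\alpha\le0.4$ and with $\eta^{-1/2}$ in place of $\eta^{-3/2}$. For each $s>3$, the exponent $1-1/s$ exceeds the exponent $2/3$ of \cite{dJM,M18,MN}. For example, bounded kurtosis gives a bias of order $\alpha^{3/4}$.

For equal weights and a block size tuned to a known $s\le3$ and $\kappa_s$, the rate also follows from the normal approximation method of \cite{M19} and \cite[Lemma~A.2]{dJM}. In that case, the theorem adds only that no tuning is needed.

\subsection{Infinite variance}

The weights and the selection rule preserve optimality when the variance is infinite.

\begin{theorem}\label{thm:inf}
Let $\mom$ use flat-top or equal weights, and assume \eqref{eq:range}. For every $s\in[1,2]$ and $\p\in\mathcal P_s$, with probability at least $1-\delta$,
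\[
|\mom-\mu_\p|\le C\eta^{-1/s}\,\nu_s\left(\frac{\log(2/\delta)}n+\alpha\right)^{1-1/s}.
\]
The same bound holds for $\widehat\mu_M$.
\end{theorem}

\begin{proof}[Sketch of proof]
The details are in Appendix~\ref{pf:main}. As in \cite{dJM}, the von Bahr--Esseen inequality shows that $J_M$ lies within $C\nu_sM^{1/s-1}$ of $\mu_\p$. The selected interval meets $J_M$ and is no longer than $J_M$.
\end{proof}

This is the rate of \cite[Thm.~3.3]{dJM}. Together, Theorems~\ref{thm:main} and \ref{thm:inf} cover every $s>1$.

\subsection{A lower bound for nonnegative weights}

A MoM estimator \emph{with prescribed blocks} is a median $\widehat\mu=T_{(\lceil k/2\rceil)}$ over $k$ fixed disjoint blocks of size $m$, where $km\le n$. Its $k$ weight vectors are independent of each other and of the clean samples. They may be deterministic or random, and need not be identically distributed. All these choices may depend on $n$, $\alpha$ and the class of distributions.

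\begin{theorem}\label{thm:nonneg}
There are a universal $c>0$ and a sub-Gaussian distribution $\p\in\mathcal L_{2,3}$ such that the following holds. For every $\alpha\ge4/n$ and every MoM estimator $\widehat\mu$ with prescribed blocks and nonnegative weights, some attack gives
\[
|\widehat\mu-\mu_\p|\ge c\,\sigma_\p\,\alpha^{2/3}
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}[Sketch of proof]
The details are in Appendix~\ref{pf:nonneg}. Contamination forces an error of order $\alpha\sqrt m$. The cubes of nonnegative weights cannot cancel, so skewness forces an error of order $1/m$. The larger of the two is at least $\alpha^{2/3}$.
\end{proof}

This distribution lies in $\mathcal P_{s,\kappa}$ whenever $\kappa\ge3\sqrt s$. Hence the classical estimator can be tuned to be optimal exactly when $s\le3$, and going further requires negative weights. The order $\alpha^{2/3}$ was proved in \cite[Thm.~4.2]{dJM} for equal weights and a sub-exponential distribution, and was observed there numerically for a sub-Gaussian one. Our attack, unlike theirs, uses knowledge of the blocks.

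\section{Exact order of the MoM bias for light-tailed distributions}\label{sec:light}

Letting $s$ grow like $\log(1/\alpha)$ in Theorem~\ref{thm:main} gives a bias that is linear in $\alpha$ up to logarithms.

\begin{theorem}\label{thm:light}
Let $\mom$ use flat-top weights, and assume \eqref{eq:range} with $\alpha>0$. For $\beta\in(0,2]$ and $\p\in\mathcal L_{\beta,A}$, with probability at least $1-\delta$,
\[
|\mom-\mu_\p|\le\frac{C(\beta,A)}{\sqrt\eta}\,\sigma_\p\left(\sqrt{\frac{\log(2/\delta)}n}+\alpha\log^{\frac12+\frac1\beta}(1/\alpha)\right).
\]
The same bound holds for $\widehat\mu_m$ with a prescribed $m$ that depends only on $n,\alpha,\delta,\beta,A$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:light}.
\end{proof}

The bias exceeds the minimax order by a factor $\sqrt{\log(1/\alpha)}$. This factor cannot be removed by any other choice of weights.

\begin{theorem}\label{thm:lightlow}
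For each $\beta\in(0,2]$ there are $c(\beta),\alpha_0(\beta)>0$ such that the following holds. For $4/n\le\alpha\le\alpha_0(\beta)$ and every MoM estimator $\widehat\mu$ with prescribed blocks and arbitrary real weights, there are $\p\in\mathcal L_{\beta,3}$ and an attack for which
\[
|\widehat\mu-\mu_\p|\ge c(\beta)\,\sigma_\p\,\alpha\log^{\frac12+\frac1\beta}(1/\alpha)
\]
with probability at least $1/2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:lightlow}.
\end{proof}

The best bias of MoM over all weights and prescribed block sizes is therefore of order $\alpha\log^{3/2}(1/\alpha)$ for sub-exponential distributions and $\alpha\log(1/\alpha)$ for sub-Gaussian ones. In these classes the trimmed mean remains better, by a factor $\sqrt{\log(1/\alpha)}$ instead of a power of $1/\alpha$.

The reason for the remaining gap is analytic. An optimal estimator has an influence function that is linear on a long interval and constant soon after. The influence function of a weighted MoM at the Gaussian extends to a bounded holomorphic function on a sector, and so it cannot make this transition quickly.

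\section{Optimality for all symmetric distributions}\label{sec:sym}

The estimator of Theorem~\ref{thm:main} also takes advantage of symmetry without being told about it.

\begin{theorem}\label{thm:sym}
Let $\mom$ use flat-top weights, and assume \eqref{eq:range}. If $\p$ is symmetric about $\mu_\p$, then with probability at least $1-\delta$,
\[
|\mom-\mu_\p|\le\frac C\eta\,\nu_1\left(\sqrt{\frac{\log(2/\delta)}n}+\alpha\right).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:sym}.
\end{proof}

This order is optimal already for Gaussians \cite{CGR}. Compared with \cite[Thm.~5.1]{dJM}, the theorem needs no finite variance, no condition on the quantiles, and no separate choice of blocks. Its proof uses blocks of size two, whose effectiveness for uncontaminated symmetric data was shown in \cite[Lemma~47]{GLP}. Other robust estimators designed for symmetric distributions are studied in \cite{NST}.

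\section{Conclusion}

With one distribution of signed weights and a block size chosen from the data, MoM is minimax optimal under adversarial contamination for moments of every order and for symmetric distributions. For prescribed blocks, the lower bounds identify what weighting can achieve. Nonnegative weights are optimal up to three moments, and the best signed weights lose a factor $\sqrt{\log(1/\alpha)}$ for light tails. The results concern orders of magnitude, and we have not optimized the constants.

\appendix

\section{Proofs for Upper Bounds}\label{app:up}

All the estimators are equivariant under translation and positive scaling, so in this appendix we take $\mu_\p=0$. We will use the elementary inequality
\begin{equation}\label{eq:elem}
e^{-u}\le(r/u)^r\qquad(u,r>0).
\end{equation}

\begin{lemma}\label{lem:xi}
The function $f$ is a probability density and is bounded away from zero on $[0,1]$. If $\xi,\xi_1,\xi_2,\dots$ are i.i.d.\ with density $f$, then $\xi$ has all moments, $a=\E\xi>0$, and:
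\begin{enumerate}
\item[(a)] $\E\sin(x\xi)=ax\lambda(x)$ for all $x$, where $0\le\lambda\le1$ and $\lambda=1$ on $[-1,1]$.
\item[(b)] $f$ is an equal mixture of two densities. The characteristic function of the first, $H/\|H\|_1$, vanishes outside $(-1,1)$.
\item[(c)] $|\E e^{ix\xi}|\le1-cx^2$ for $|x|\le1$.
\item[(d)] For all $m\ge1$, $\P[\sum_{j\le m}\xi_j\le0]\le Ce^{-c\sqrt m}$ and $\P[|\sum_{j\le m}\xi_j|\le cm]\le1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product $G(u)=\prod_j\sinc(u/(4j^2))$ is the characteristic function of $\sum_jU_j/(4j^2)$, with $U_j$ independent and uniform on $[-1,1]$. This sum is bounded by $\pi^2/24<1/2$, so $|G'|\le1/2$. Each factor with $j\le\sqrt{|u|/8}$ has modulus at most $1/2$, so $|G(u)|\le Ce^{-c\sqrt{|u|}}$. Since $H=G^2$, the same decay holds for $H,H',K,K'$ and $f$. Also $H>0$ on $[0,1]$. As $K'$ is odd, both terms of $f$ integrate to $1/2$.

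The function $H$ is the characteristic function of a symmetric variable $V$ with $|V|\le\pi^2/12<1$. By Fourier inversion, $V$ has a continuous density proportional to the Fourier transform of $H$. This gives (b).

Put $\lambda(x)=\P[|x+V|\le2]$. Then
\[
\frac1{2\pi}\int\lambda(x)e^{-iux}\,dx=\frac{\sin2u}{\pi u}H(u)=K(u),
\]
so $\lambda(x)=\int K(u)\cos(ux)\,du$. The odd part of $f$ is $-aK'$ with $a=1/(2\|K'\|_1)$. Integration by parts gives $\E\sin(x\xi)=ax\lambda(x)$, and differentiation at zero gives $\E\xi=a$. This proves (a).

The ratio $(1-|\E e^{ix\xi}|)/x^2$ is continuous and positive for $x\ne0$, because $\xi$ has a density. It tends to $\operatorname{Var}(\xi)/2$ at zero, and (c) follows.

For (d), choose $c'>0$ with $\E[(a-\xi)^2e^{c'\sqrt{|a-\xi|}}]<\infty$. Let $Z_j=\min\{a-\xi_j,m\}$ and $\theta=c'/\sqrt m$. Then $\E Z_j\le0$ and $\theta Z_j\le c'\sqrt{|a-\xi_j|}$. The inequality $e^v\le1+v+\frac12v^2e^{\max\{v,0\}}$ gives $\E e^{\theta Z_j}\le1+C/m$. Hence
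\[
\P\Big[\sum_{j\le m}\xi_j\le0\Big]\le m\P[a-\xi>m]+\P\Big[\sum_{j\le m}Z_j\ge am\Big]\le Cme^{-c\sqrt m}+e^{C-c'a\sqrt m},
\]
which proves the first bound after a change of constants. The second holds with $c=a/2$ for all large $m$, by the law of large numbers. For the finitely many remaining $m$ the sum has no atom at zero, so it suffices to decrease $c$.
\end{proof}

\begin{lemma}\label{lem:crude}
For flat-top or equal weights, $s\in[1,2]$ and $m\ge1$, we have $R_m(1/4)\le C\nu_sm^{1/s-1}$.
\end{lemma}

\begin{proof}
For independent centered $Z_j$ and $s\in[1,2]$, the von Bahr--Esseen inequality \cite{BE} states that $\E|\sum_jZ_j|^s\le2\sum_j\E|Z_j|^s$. With Markov's inequality, it shows that $|\sum_{j\le m}\xi_jX_j^*|\le16(\E\xi^2)^{1/2}\nu_sm^{1/s}$ with probability at least $7/8$. By Lemma~\ref{lem:xi}(d), $|B_m|\le C\nu_sm^{1/s-1}$ with probability at least $3/4$. For equal weights, take $\xi_j=1$.
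\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}\label{pf:block}

The main step is the following estimate.

\begin{lemma}\label{lem:sign}
There are universal constants $c,C,C_1$ with the following property. Let $s>2$, and let $Y,Y_1,\dots,Y_m$ be i.i.d.\ and independent of the $\xi_j$, with $\E Y^2=1$, $\E Y=b\ge0$ and $\E|Y|^s\le\kappa^s$. Then $S=\sum_{j\le m}\xi_jY_j$ satisfies
\[
\E\sign S\ge c\sqrt m\,b-Cmb^2-m\Big(\frac{C_1s\kappa^2}m\Big)^{s/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=m(C_1s\kappa^2/m)^{s/2}$, where $C_1\ge4$ will be taken large. The other constants below do not depend on $C_1$. We may take $c\le1\le C$, so that $c\sqrt mb-Cmb^2\le1/4$ and the claim is trivial when $\mathcal E\ge2$. Assume then that $\mathcal E<2$. Since $\kappa\ge1$, this forces $m>C_1$.

\emph{Step 1: choice of a cutoff.} Let $q=(2\kappa^2)^{-s/(s-2)}$. Then
\begin{equation}\label{eq:mq}
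(mq)^{-(s-2)/2}=m(2\kappa^2/m)^{s/2}\le\mathcal E/C_1<1,
\end{equation}
so $mq>1$. Choose $\tau$ with $\P[|Y|>\tau]\le q\le\P[|Y|\ge\tau]$. By H\"older's inequality,
\[
\E[Y^2\I\{|Y|\le\tau\}]\ge1-\kappa^2q^{1-2/s}=1/2 .
\]
Thus $\tau^2\ge1/2$, while Markov's inequality gives $\tau^2\le1/q<m$. Therefore $m^{-1/2}<1/\tau\le\sqrt2$. Write
\[
\sign v=\frac2\pi\int_0^{1/\tau}\frac{\sin tv}t\,dt+r(v),\qquad r(v)=\lim_{N\to\infty}\frac2\pi\int_{1/\tau}^N\frac{\sin tv}t\,dt .
\]
Since $0\le\int_0^u\sinc t\,dt\le\pi$ for all $u\ge0$, we have $|r|\le1$, and the truncated integrals are uniformly bounded.

\emph{Step 2: high frequencies.} Generate each $\xi_j$ by first tossing a fair coin to choose a component of $f$. Let $\mathcal G$ be the event that some $j$ has $|Y_j|\ge\tau$ and uses the first component. Condition on the coins and on $Y_1,\dots,Y_m$. On $\mathcal G$, the conditional characteristic function of $S$ vanishes for $t\ge1/\tau$, by Lemma~\ref{lem:xi}(b). Bounded convergence then shows that the conditional expectation of $r(S)$ is zero. Using \eqref{eq:elem} with exponent $(s-2)/2$, and then \eqref{eq:mq},
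\begin{equation}\label{eq:high}
|\E r(S)|\le\P[\mathcal G^c]\le e^{-mq/2}\le\Big(\frac{s-2}{mq}\Big)^{(s-2)/2}\le m\Big(\frac{2s\kappa^2}m\Big)^{s/2}.
\end{equation}

\emph{Step 3: low frequencies.} Let $z(t)=\E e^{it\xi Y}=x(t)+iy(t)$. By Fubini's theorem,
\begin{equation}\label{eq:split}
\E\sign S=\frac2\pi\int_0^{1/\tau}\frac{\operatorname{Im}z(t)^m}t\,dt+\E r(S).
\end{equation}
For $0<t\le1/\tau$, Lemma~\ref{lem:xi}(c) and Step 1 give
\[
|z(t)|\le1-ct^2\,\E[Y^2\I\{|Y|\le\tau\}]\le e^{-4c_1t^2}
\]
for a universal $c_1>0$. As $m\ge4$, it follows that $|z|^{m-2}\le e^{-2c_1mt^2}$. By Lemma~\ref{lem:xi}(a), $y(t)=at(b-d(t))$, where $d(t)=\E[Y(1-\lambda(tY))]$ satisfies
\[
|d(t)|\le\E[|Y|\I\{|Y|>1/t\}]\le\min\{t,\kappa^st^{s-1}\}.
\]
Taylor's formula for $\theta\mapsto(x+i\theta y)^m$ on $[0,1]$ gives $|\operatorname{Im}z^m-mx^{m-1}y|\le\frac12m^2y^2|z|^{m-2}$. Moreover, $y^2\le2a^2t^2(b^2+t|d|)$. Hence
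\begin{align*}
\frac{\operatorname{Im}z^m}t&\ge mab\,x^{m-1}-Ce^{-2c_1mt^2}\big(m^2b^2t+m(1+mt^2)|d|\big)\\
&\ge mab\,x^{m-1}-Ce^{-c_1mt^2}\big(m^2b^2t+m\kappa^st^{s-1}\big).
\end{align*}
The integral over $(0,\infty)$ of the subtracted term is at most
\begin{equation}\label{eq:lowerr}
Cmb^2+Cm\kappa^s(c_1m)^{-s/2}\,\Gamma(s/2)\le Cmb^2+m(Cs\kappa^2/m)^{s/2}.
\end{equation}

It remains to integrate $x^{m-1}$. Let $t_1=\min\{1,(\E\xi^2)^{-1/2}\}$. Since $x(t)\ge1-t^2\E\xi^2/2$, we have $x>0$ on $[0,t_1]$, and $x^{m-1}\ge1/2$ on $[0,t_1/\sqrt m]\subseteq[0,1/\tau]$. For $t_1\le t\le1/\tau$ we have $|x|^{m-1}\le e^{-2c_1mt_1^2}$. Thus
\[
\int_0^{1/\tau}x(t)^{m-1}dt\ge\frac{t_1}{2\sqrt m}-\sqrt2\,e^{-2c_1mt_1^2}\ge\frac{t_1}{4\sqrt m},
\]
because $m>C_1$ and $C_1$ is large. Inserting this, \eqref{eq:high} and \eqref{eq:lowerr} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
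Scale so that $\sigma_\p=1$. Lemma~\ref{lem:crude} gives $R_m(\epsilon)\le C/\sqrt m$. This settles the case $s=2$, where $D_m\ge1$. For $s>2$, we claim that there are universal $c_2,v_0>0$ such that
\begin{equation}\label{eq:local}
\P[\pm B_m\le v/\sqrt m]\ge\tfrac12+c_2v-D_m\qquad(0\le v\le v_0).
\end{equation}

For flat-top weights, let $v\in[0,1]$ and $u=v/\sqrt m$. Apply Lemma~\ref{lem:sign} to $Y_j=(u-X_j^*)/\sqrt{1+u^2}$. Here $v/\sqrt2\le\sqrt mb\le v$, and we may take $\kappa=2\kappa_s$. If $S\ge0$ and $\sum_{j\le m}\xi_j>0$, then $B_m\le u$. Since $\P[S\ge0]\ge(1+\E\sign S)/2$, Lemma~\ref{lem:xi}(d) gives
\[
\P[B_m\le u]\ge\tfrac12+cv-Cv^2-m(4C_1s\kappa_s^2/m)^{s/2}-Ce^{-c\sqrt m}.
\]
By \eqref{eq:elem}, $e^{-c\sqrt m}\le(s^2/(c^2m))^{s/2}$. The last two terms therefore total at most $D_m$ if $C_0$ is large. Choosing $v_0$ small proves \eqref{eq:local} for $B_m$, and replacing $X_j^*$ by $-X_j^*$ proves it for $-B_m$.

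For equal weights and $2<s\le3$, the Berry--Esseen theorem in the form of \cite{Katz} states that $\sup_v|\P[\pm\sqrt mB_m\le v]-\Phi(v)|\le C\kappa_s^sm^{1-s/2}$, with $C$ universal. This also implies \eqref{eq:local}.

Taking $v=0$ in \eqref{eq:local} gives $\Delta_m\le D_m$. If $\epsilon+D_m\le c_2v_0$, taking $v=(\epsilon+D_m)/c_2$ gives the bound on $R_m(\epsilon)$. Otherwise that bound follows from $R_m(\epsilon)\le C/\sqrt m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:inf}}\label{pf:main}

The next lemma passes from one clean block to the contaminated estimator.

\begin{lemma}\label{lem:select}
Use flat-top or equal weights. Suppose $M\ge2$, let $m\le M$ be a positive integer, and put $\epsilon_m=8\alpha m+3\sqrt{m\ell/n}$. Then $\epsilon_m\le1/4$, and:
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-2\ell}\ge1-\delta$, we have $J_m\subseteq[-R_m(\epsilon_m),R_m(\epsilon_m)]$. In particular, $|\widehat\mu_m|\le R_m(\epsilon_m)$.
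\item[(b)] Suppose $m\in\mathcal M$, and either $m=M$ or $\Delta_{m'}\le\alpha m'$ for all $m'\in\mathcal M$ with $m'\ge m$. Then $|\mom|\le3R_m(\epsilon_m)$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $m\rho\le1/256$, we have $\epsilon_m\le1/32+3/16<1/4$. Put $b=R_m(\epsilon_m)$. For every block size, the attack changes at most $\alpha n$ block means.

(a) From $km\ge n/2$ we get $k\epsilon_m\ge4\alpha n+2\sqrt{k\ell}$. The number of clean block means above $b$ has expectation at most $k/2-k\epsilon_m$. By Hoeffding's inequality, it is less than $k/2-4\alpha n-\sqrt{k\ell}$ except with probability $e^{-2\ell}$. After the attack it is then less than $k/2-3\alpha n-\sqrt{k\ell}$, so no $x>b$ belongs to $J_m$. The same argument applies to $x<-b$.

(b) If $m=M$, then $m$ is admissible. Otherwise, consider $m'\ge m$ in $\mathcal M$, with $k'$ blocks. The numbers of nonnegative and of nonpositive clean block means each have expectation at least $k'/2-\alpha n$. If $0\notin J_{m'}$, one of them is below its expectation by more than $\alpha n+\sqrt{k'\ell}$. Hoeffding's inequality gives
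\[
\P[0\notin J_{m'}]\le2e^{-2\ell-2\alpha^2nm'}.
\]
By the definition of $\mathcal M$, these probabilities sum to at most $2e^{-2\ell}(2+\sum_{i\ge0}e^{-2^{i+1}})\le5e^{-2\ell}$.

In either case, with probability at least $1-7e^{-2\ell}\ge1-\delta$, the size $m$ is admissible and $J_m\subseteq[-b,b]$. The intervals of two admissible sizes intersect. Thus $J_{\widehat m}$ meets $[-b,b]$, and its length is at most $2b$. Since it contains $\mom$, we get $|\mom|\le3b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Note that $\ell\le2\log(2/\delta)$. If $M\ge2$, Lemmas~\ref{lem:crude} and \ref{lem:select} with $m=M$ bound both errors by $C\nu_sM^{1/s-1}\lesssim\nu_s\rho^{1-1/s}$.

If $M=1$, both estimators equal the sample median, and $\rho>1/512$. Let $b=\nu_s(4/\eta)^{1/s}$, so that $\P[|X_1^*|>b]\le\eta/4$. By Hoeffding's inequality and \eqref{eq:range}, with probability at least $1-\delta$ the number of clean samples outside $[-b,b]$ is at most $\eta n(1/4+1/\sqrt2)<\eta n$. After the attack, fewer than $n/2$ samples lie outside this interval. The error is then at most $b\lesssim\eta^{-1/s}\nu_s\rho^{1-1/s}$.
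\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha=0$, apply Theorem~\ref{thm:inf} with $s=2$. Otherwise let $\bar m=\max\{m_s,1/(\alpha^2n)\}>1$, with $m_s$ as in \eqref{eq:ms}. Since
\[
\sigma_\p\alpha\sqrt{\bar m}\lesssim(\sqrt s\,\nu_s+s\sigma_\p)\alpha^{1-1/s}+\sigma_\p/\sqrt n,
\]
it suffices to show that, with probability at least $1-\delta$, the error is at most
\begin{equation}\label{eq:oracle}
C\eta^{-1/2}\sigma_\p\big(\sqrt{\ell/n}+\alpha\sqrt{\bar m}\big).
\end{equation}

Suppose $\bar m>M$. Theorem~\ref{thm:inf} with $s=2$ bounds the error by $C\eta^{-1/2}\sigma_\p\sqrt\rho$. If $\alpha\le\ell/n$, then $\sqrt\rho\le\sqrt{2\ell/n}$. If $\alpha>\ell/n$, then $512\rho\bar m>1$ gives $\sqrt\rho\le\rho\sqrt{512\bar m}\lesssim\alpha\sqrt{\bar m}$. So \eqref{eq:oracle} holds.

Suppose $\bar m\le M$, so that $M\ge2$. Let $m$ be the least power of two with $m\ge\bar m$. Then $m\in\mathcal M$ and $m\le2\bar m$. For all $m'\ge m$, Theorem~\ref{thm:block} gives $\Delta_{m'}\le D_{m'}\le\alpha m'$. By Lemma~\ref{lem:select}(b) and Theorem~\ref{thm:block}, the error is at most
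\[
3R_m(\epsilon_m)\lesssim\frac{\sigma_\p}{\sqrt m}(\epsilon_m+\alpha m)\lesssim\sigma_\p\big(\sqrt{\ell/n}+\alpha\sqrt{\bar m}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:light}}\label{pf:light}

\begin{proof}
Take $s=2+\log(1/\alpha)\le4\log(1/\alpha)$, so that $\alpha^{-1/s}\le e$. Since $\beta\le2$, we have $\sqrt s\,\nu_s+s\sigma_\p\le(A+1)\sigma_\p s^{1/2+1/\beta}$. The first claim follows from Theorem~\ref{thm:main}.

For the second, put $\bar m=e^2C_0(A^2+1)s^{1+2/\beta}$ and $m=\min\{\lceil\bar m\rceil,M\}$. Then $\bar m\ge m_s$ for every $\p\in\mathcal L_{\beta,A}$. The two cases in the preceding proof bound the error of $\widehat\mu_m$ by \eqref{eq:oracle}. When $\bar m>M$, use Theorem~\ref{thm:inf} for $\widehat\mu_M$. When $\bar m\le M$, use Lemma~\ref{lem:select}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}\label{pf:sym}

\begin{proof}
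Scale so that $\nu_1=1$. If $M=1$, then $\sqrt{\ell/n}+\alpha\ge c$, and Theorem~\ref{thm:inf} with $s=1$ gives the result. Suppose $M\ge2$. Every $B_m$ is symmetric, so $\Delta_m=0$, and Lemma~\ref{lem:select}(b) applies with $m=2$. It remains to show that $R_2(\epsilon)\le C\epsilon$ for $\epsilon\le1/4$.

Write $B_2=WX_1^*+(1-W)X_2^*$ with $W=\xi_1/(\xi_1+\xi_2)$. At $w\in[0,1]$, the density of $W$ is at least $\int_0^1f(wv)f((1-w)v)\,v\,dv\ge c$. By Markov's inequality and symmetry, the event $\{X_1^*\in[0,2],\,X_2^*\in[-2,0]\}$ has probability at least $1/16$. On this event, $B_2$ is a $4$-Lipschitz function of $W$ with a zero in $[0,1]$. Hence $\P[|B_2|\le b]\ge cb$ for $b\in[0,1]$, and by symmetry $\P[\pm B_2\le b]\ge1/2+cb/2$. This proves the bound for $\epsilon\le c/2$. Lemma~\ref{lem:crude} with $s=1$ covers larger $\epsilon$.
\end{proof}

\section{Proofs for Lower Bounds}\label{app:low}

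Fix a MoM estimator $\widehat\mu$ with prescribed blocks, and assume $\alpha n\ge4$. Let $w\in\R^m$ be the weight vector of a block chosen uniformly at random. Let $T=\sum_{j\le m}w_jX_j^*$, with the samples independent of $w$. Since $\sum_jw_j=1$, we have $\|w\|\ge m^{-1/2}$. Call $b\ge0$ \emph{valid for $\p$} if $\P[|\widehat\mu-\mu_\p|\le b]>1/2$ under every attack.

\begin{lemma}\label{lem:valid}
If $b$ is valid for $\p$, then $\P[T\le\mu_\p+b]$ and $\P[T\ge\mu_\p-b]$ are both at least $(1+\alpha m)/2$. In particular, $\P[|T-\mu_\p|\le b]\ge\alpha m$.
\end{lemma}

\begin{proof}
Let $N$ count the clean block means that are at most $\mu_\p+b$. Then $\E N=k\P[T\le\mu_\p+b]$. Any sum $N$ of independent Bernoulli variables satisfies $\P[N\le\lceil\E N\rceil]\ge1/2$ \cite{JS}. If the first inequality failed, we would therefore have $N<k/2+\alpha n/2+1$ with probability at least $1/2$.

Each block has a nonzero weight, so changing one sample can move its mean to any value. Let the adversary move $\min\{N,\lfloor\alpha n\rfloor\}$ of the counted block means above $\mu_\p+b$. Since $\lfloor\alpha n\rfloor\ge\alpha n/2+1$, fewer than $k/2$ remain on the event above, and $\widehat\mu>\mu_\p+b$. This contradicts validity. The second inequality is proved in the same way, and adding the two gives the last claim.
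\end{proof}

The next lemma is an instance of the classical two-constants principle of complex analysis.

\begin{lemma}\label{lem:sector}
Let $F$ be holomorphic with $|F|\le\Lambda$ on the sector $\Sigma=\{z\ne0:|\arg z|<\pi/4\}$. Suppose that $|F(x)-x|\le e^{-h}$ on $[x_0,2x_0]$, where $x_0\ge1$ and $h>0$. Then $\Lambda\ge cx_0\sqrt h$.
\end{lemma}

\begin{proof}
First, $\Lambda\ge|F(2x_0)|\ge x_0$. For $\operatorname{Re}\zeta>0$, put $z=x_0\sqrt\zeta\in\Sigma$ and
\[
g(\zeta)=\frac{F(z)-z}{\sqrt2\,(z+\Lambda)},\qquad U(\zeta)=\int_1^4\log\Big|\frac{\zeta+y}{\zeta-y}\Big|\,dy .
\]
Since $|z+\Lambda|^2\ge|z|^2+\Lambda^2$, we have $|g|\le1$. Also $|g|\le e^{-h}$ on $[1,4]$. The function $U$ is continuous on the closed right half-plane, harmonic in its interior off $[1,4]$, and zero on the imaginary axis and at infinity. Let $U_*>0$ be its maximum on $[1,4]$, a universal constant.

On the half-plane with $[1,4]$ removed, $\log|g|+hU/U_*$ is subharmonic. Its upper limit is at most zero at every boundary point, including infinity. By the maximum principle it is nonpositive.

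At $\zeta_0=(3\Lambda/x_0)^2\ge9$ we have $z=3\Lambda$, so $|g(\zeta_0)|\ge1/\sqrt8$. Moreover, $U(\zeta_0)\ge\int_1^4(2y/\zeta_0)\,dy=15/\zeta_0$. Hence $15h/(U_*\zeta_0)\le\log\sqrt8$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonneg}}\label{pf:nonneg}

\begin{proof}
Let $Y$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\E Y=0$ and $\E Y^2=\E Y^3=2$. Let $\p$ be the distribution of $Z+\theta Y$, where $Z$ is an independent standard Gaussian and $\theta\in(0,1)$ is a small universal constant. Then $\mu_\p=0$, $1\le\sigma_\p\le2$ and $\nu_s\le\sqrt s+2$. Thus $\p\in\mathcal L_{2,3}$.

Condition on $w$ and put $u=w/\|w\|$. Then $\P[T\ge0\mid w]=\E\Phi(\theta\sum_ju_jY_j)$. If all $Y_j$ are replaced by independent variables $Y_j'$ uniform on $\{\pm\sqrt2\}$, this expectation becomes $1/2$. We make the replacements one at a time, as in Lindeberg's method. At step $j$, let $W_j$ be the sum of the other terms in the argument of $\Phi$, so that $\E W_j^2\le2\theta^2$. The fourth derivative of $\Phi$ is bounded, $\Phi'''(0)=-1/\sqrt{2\pi}$, and $0\le u_j\le1$. Taylor's formula gives
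\begin{align*}
\E\Phi(W_j+\theta u_jY_j)-\E\Phi(W_j+\theta u_jY_j')&\le\frac{\theta^3u_j^3}3\E\Phi'''(W_j)+C\theta^4u_j^4\\
&\le-\theta^3u_j^3\Big(\frac1{3\sqrt{2\pi}}-C\theta\Big).
\end{align*}
Fix $\theta$ so that the last bracket is positive. Summing over $j$ and using $\sum_ju_j^3\ge m^{-1/2}$, we get $\P[T\ge0]\le1/2-c/\sqrt m$.

Because of its Gaussian component, $T$ has a density bounded by $\sqrt{m/(2\pi)}$. If $b$ is valid for $\p$, Lemma~\ref{lem:valid} therefore gives
\[
\alpha m\le\P[|T|\le b]\le b\sqrt m,\qquad \frac12\le\P[T\ge-b]\le\frac12-\frac c{\sqrt m}+b\sqrt m .
\]
So $b\ge\alpha\sqrt m$ and $b\ge c/m$, whence $b^3\ge c\alpha^2$. A sufficiently small multiple of $\sigma_\p\alpha^{2/3}$ is thus not valid, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lightlow}}\label{pf:lightlow}

\begin{proof}
Let $L=\log(1/\alpha)$. Suppose that $b\le\alpha L^{1/2+1/\beta}$ and that $b\sigma_\p$ is valid for every $\p\in\mathcal L_{\beta,3}$. It suffices to show that $b\ge c(\beta)\alpha L^{1/2+1/\beta}$ when $\alpha$ is small in terms of $\beta$. We write $\widetilde O(u)$ for a quantity bounded in modulus by $C(\beta)L^{C(\beta)}u$.

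\emph{Step 1: the blocks are small.} Let $\gamma=\sqrt{2/\pi}\,\E\|w\|^{-1}\le\sqrt m$. For $\p=N(0,1)$, Lemma~\ref{lem:valid} gives $\alpha m\le\P[|T|\le b]\le\gamma b$. Hence
\begin{equation}\label{eq:mgamma}
\sqrt m\le m/\gamma\le b/\alpha .
\end{equation}
In particular, $m$, $\gamma$ and $1/\gamma$ are all $\widetilde O(1)$.

\emph{Step 2: a holomorphic influence function.} Let $\psi(z)=\sqrt{2/\pi}\int_0^ze^{-v^2/2}dv$. This is an odd entire function, equal to $2\Phi-1$ on $\R$. For $z\in\Sigma$ with $|z|=r$, integrate along $[0,r]$ and then along a circular arc. Since $\cos2\phi\ge1-4\phi/\pi$ on $[0,\pi/4]$,
\[
|\psi(z)|\le1+\sqrt{2/\pi}\;r\int_0^{\pi/4}e^{-r^2\cos(2\phi)/2}d\phi\le1+\sqrt{2/\pi}\,\min\Big\{\frac{\pi r}4,\frac\pi{2r}\Big\}\le2 .
\]
Put $d_j=(\|w\|^2-w_j^2)^{1/2}$ and
\[
\Psi(z)=\sum_{j=1}^m\E\,\psi(w_jz/d_j),\qquad z\in\Sigma .
\]
If $d_j=0$, then $w_j=1$, and we interpret $\psi(w_jz/d_j)$ as the constant $1$. Each summand is an average of uniformly bounded holomorphic functions. So $\Psi$ is holomorphic on $\Sigma$, and $|\Psi|\le2m$.

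\emph{Step 3: $\Psi$ is almost linear on a long interval.} Let $\epsilon=\sqrt\alpha$ and $x_0=\frac12(\beta L/2)^{1/\beta}$, which is at least $1$ for small $\alpha$. For $x\in[x_0,2x_0]$, let $\p_x$ be the distribution of a variable that equals $x$ with probability $\epsilon$ and is standard Gaussian otherwise. As $\alpha\to0$, its mean $\epsilon x$ tends to zero and its variance tends to one, uniformly in $x$. For all $s\ge2$,
\[
x\epsilon^{1/s}\le\big((\beta L/2)\,e^{-\beta L/(2s)}\big)^{1/\beta}\le s^{1/\beta},
\]
so $\nu_s\le\sqrt s+s^{1/\beta}+\epsilon x\le2s^{1/\beta}+\epsilon x$. For small $\alpha$, it follows that $\p_x\in\mathcal L_{\beta,3}$ and that $2b$ is valid for $\p_x$.

Let $t=\epsilon x\pm2b=\widetilde O(\epsilon)$. We compute $\P[T\le t]$ under $\p_x$ by conditioning on which of the $m$ samples come from the atom.
\begin{itemize}
\item None does with probability $1-m\epsilon+\widetilde O(\epsilon^2)$. The conditional probability of $\{T\le t\}$ is then $\E\Phi(t/\|w\|)=\frac12+\frac12\gamma t+O(mt^2)$.
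\item Only sample $j$ does with probability $\epsilon+\widetilde O(\epsilon^2)$. Given also $w$, the variable $T$ is $N(w_jx,d_j^2)$, and is nonpositive with probability $\frac12-\frac12\psi(w_jx/d_j)$. Changing the threshold from $0$ to $t$ changes this probability by at most $C\sqrt m|t|$. This is clear if $d_j^2\ge1/(2m)$. Otherwise $|w_jx|\ge(2m)^{-1/2}\ge2|t|$ for small $\alpha$. The change is then zero if $d_j=0$. If $d_j>0$, we use that a Gaussian density at distance $r$ from its mean is at most $1/r$.
\item Two or more do with probability $\widetilde O(\epsilon^2)$.
\end{itemize}
Adding these contributions gives
\[
\P[T\le t]=\tfrac12+\tfrac12\big(\gamma t-\epsilon\Psi(x)\big)+\widetilde O(\epsilon^2),
\]
and the same expansion holds for $\P[T<t]$. By Lemma~\ref{lem:valid}, $\P[T\le\epsilon x+2b]\ge1/2\ge\P[T<\epsilon x-2b]$. Since $b=\widetilde O(\epsilon^2)$, we obtain $\epsilon|\gamma x-\Psi(x)|=\widetilde O(\epsilon^2)$. For small $\alpha$, therefore,
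\[
|\Psi(x)/\gamma-x|=\widetilde O(\epsilon)\le e^{-L/4}\qquad\text{for all }x\in[x_0,2x_0].
\]

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:sector} to $F=\Psi/\gamma$, with $\Lambda=2m/\gamma$ and $h=L/4$. Together with \eqref{eq:mgamma}, it gives
\[
b/\alpha\ge m/\gamma\ge cx_0\sqrt L=c(\beta)L^{1/2+1/\beta}.\qedhere
\]
\end{proof}

\end{document}
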